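# Dominating kernel and mixture density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, on the real line and for large samples, there is no need to choose between a normal mixture estimate with data-driven complexity and a normal kernel estimate with data-driven local smoothing. We construct an estimator whose mean integrated squared error is strictly smaller, at every square-integrable density, than that of an oracle which picks the better of the two for each sample. There is no positive remainder term and no sample splitting, and the sample size required does not depend on the density. The tuning rules are arbitrary, subject to range restrictions on their parameters and to a lower bound on the fitted mixture at the extreme observations. Variance-constrained maximum likelihood fits selected by AIC or BIC satisfy this bound. The proof rests on one correction which improves all such estimators at every sample size $n\ge2$.

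*Keywords:* Mixture model; Kernel estimator; Semiparametric; Admissibility

## 1. Introduction

Anyone estimating a density $f_0$ from independent real observations $\boldsymbol X=(X_1,\dots,X_n)$ must decide how far to trust a model. A normal mixture with few components is very accurate when it is nearly correct, and a kernel estimator gives protection when it is not. Priebe and Marchette (2000) called this the parametric/nonparametric quandary. Their alternating kernel and mixture (AKM) algorithm returns one estimate of each kind.

In their simulations neither estimate is uniformly better. At $n=1000$ the relative risks of the mixture and kernel outputs are 0.259 and 1.027 for a normal target, but 0.451 and 0.375 for their tenth test density. They left finite sample admissibility as a theoretical challenge.

In this article we construct a single estimator which, under the conditions of Section 2, has smaller risk than both kinds of estimate at every square-integrable density. Throughout, $\|\cdot\|$ is the $L^2$ norm, $\mathrm{ISE}(p)=\|p-f_0\|^2$ and $\mathrm{MISE}=E\,\mathrm{ISE}$. The $N(0,s^2)$ density is $\varphi_s$, and $X_{(1)}$, $X_{(n)}$ are the extreme observations.

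### 1.1. Finite mixture estimators

A finite normal mixture has the form $\sum_{j=1}^m\pi_j\varphi_{\sigma_j}(x-\mu_j)$. Its parameters are usually fitted by likelihood or minimum distance under bounds on the variances. The complexity $m$ is chosen by a penalty or a stopping rule; see James et al. (2001) for a consistent rule. The resulting estimator $\hat f$ is a discontinuous function of the data, and its exact risk is not available.

### 1.2. Filtered kernel estimators

The filtered kernel estimator of Marchette et al. (1996) takes its local bandwidths from a normal mixture, called the filtering mixture. It is

$$
\hat g=\frac1n\sum_{i=1}^nK_{X_i},\qquad K_y(x)=\sum_{j=1}^m\rho_j(y)\,\varphi_{h\sigma_j}(x-y),\qquad \rho_j(y)=\frac{\pi_j\varphi_{\sigma_j}(y-\mu_j)}{\sum_l\pi_l\varphi_{\sigma_l}(y-\mu_l)}.\tag{1}
$$

The case $m=1$ is the ordinary kernel estimator. We let $h$, $m$ and the filtering mixture depend on the whole sample, so $\hat g$ is not a linear estimator.

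### 1.3. Admissibility

Cline (1988) determined which kernels are admissible among kernel estimators, and the normal kernel is one of them. Byholt and Hjort (2026) compare the exact risks of kernel estimators and the fitted normal. In other problems, Brown and Farrell (1985) characterize the admissible linear estimators of Poisson means, and Ignatiadis and Kankanala (2026) show that the nonparametric maximum likelihood empirical Bayes rule for normal means is inadmissible.

Closer to our method is work which reads a density estimate as a forecast. West (1991) studied the marginalization consistency of kernel estimates. Fortini et al. (2000) characterized the forecasts compatible with exchangeability, and Sariev and Savov (2023) identified the urn-type linear forecasts among them. The idea of exposing an incoherent forecast by a bounded bet comes from the theory of strong inconsistency (Eaton and Sudderth, 1999). Our contribution here is an explicit bet which succeeds against all tuning rules at once.

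### 1.4. Combined estimators

Olkin and Spiegelman (1987) proposed a data-driven convex combination of a parametric fit and a kernel estimate. Hjort and Glad (1995) used a multiplicative correction, and Thornton (2026) reports numerical results for a recent hybrid. The usual guarantees are asymptotic at a fixed density. Aggregation theory gives finite sample bounds (Rigollet and Tsybakov, 2007), but these have a positive remainder and concern candidates fitted to part of the sample. Neither kind of result gives domination.

We estimate the weight by least-squares cross-validation (Rudemo, 1982; Stone, 1984) and round it to $0$, $1/2$ or $1$. The use of midpoints to escape a close decision is familiar in learning theory (Mendelson, 2019).

Section 2 gives the algorithm and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendix.

## 2. DKM algorithm

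Fix $0<\beta\le1/2$ and $A\ge\beta$. Put $T=n^c$, where $c>0$ is a small constant supplied by the theorems. The parameters of $\hat g$ and $\hat f$ may be any measurable functions of $\boldsymbol X$ which satisfy the following conditions for every sample.

**(K)** The estimate $\hat g$ has the form (1), with $m\le T$, $\sigma_j\in[1/T,T]$ and $h\in[n^{-A},n^{-\beta}]$.

**(M)** The estimate $\hat f$ is a normal mixture with at most $n$ components, means in $[X_{(1)},X_{(n)}]$ and standard deviations in $[1/T,T]$. Its values at $X_{(1)}$ and $X_{(n)}$ are at least $e^{-T}$.

The filtering mixture may be $\hat f$, but need not be. The dominating kernel and mixture (DKM) algorithm is as follows.

> **Algorithm DKM**$(\boldsymbol X,\hat f,\hat g)$
>
> 1. $d\leftarrow\hat g-\hat f$
> 2. $D\leftarrow\dfrac1{n(n-1)}\sum_{i\ne l}K_{X_i}(X_l)-\dfrac1n\sum_i\hat f(X_i)$
> 3. $\hat s\leftarrow(D-\int\hat fd)/\|d\|^2$, or $\hat s\leftarrow0$ if $d=0$
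> 4. $\hat w\leftarrow0$ if $\hat s<3/8$; $\ \hat w\leftarrow1$ if $\hat s>5/8$; $\ \hat w\leftarrow1/2$ otherwise
> 5. $\bar f\leftarrow\hat f+\hat wd$
> 6. Return $\tilde f\leftarrow\bar f^{\,+}$

The last step is the explicit correction (A.5), with the parameter values (A.10). Its output is a probability density.

**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $A$ and $\beta$, with the following property. If $n\ge n_0$ and (K) and (M) hold, then for every square-integrable density $f_0$,*

$$
\mathrm{MISE}(\tilde f)\le E\min\{\mathrm{ISE}(\hat f),\mathrm{ISE}(\hat g)\}-\exp(-T^9).
$$

*In particular, $\mathrm{MISE}(\tilde f)<\min\{\mathrm{MISE}(\hat f),\mathrm{MISE}(\hat g)\}$.*

No smoothness, boundedness or tail condition is placed on $f_0$. The theorem has two ingredients, each of which holds more generally.

For the first, fix $0<h_0\le\sigma_0\le b$ and $0<\epsilon\le1$. Given the sample, call a density *of kernel type* if it equals

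$$
\frac1n\sum_{i=1}^n\int\varphi_s(x-X_i)\,\nu_i(ds)
$$

for some probability measures $\nu_i$ on $[h_0,b]$. Call it *of mixture type* if it is a normal mixture with at most $n$ components, means in $[X_{(1)},X_{(n)}]$, standard deviations in $[\sigma_0,b]$, and values at least $\epsilon/b$ at $X_{(1)}$ and $X_{(n)}$. Let $\mathscr D(\boldsymbol X)$ consist of the densities of either type and the convex combinations of one of each. Put

$$
\ell=\log\frac{nb}{h_0\epsilon},\qquad \gamma=\exp\{-\tfrac12C_0^2(b/\sigma_0)^2\ell^4\},\tag{2}
$$

where $C_0$ is an absolute constant fixed in the appendix.

**Theorem 2.** *Let $n\ge2$, and let $\hat p$ be any estimator with measurable parameters which lies in $\mathscr D(\boldsymbol X)$ for every sample. The density estimator $\hat p^+$ defined by (A.5) satisfies*

$$
\mathrm{MISE}(\hat p^+)\le\mathrm{MISE}(\hat p)-\frac{\gamma^3}{256\,nb}
$$

*for every square-integrable density $f_0$. There is also a density estimator $\hat p^\circ$ such that $E\int f_0\log(\hat p^\circ/\hat p)\ge\gamma^2/4$ for every density $f_0$.*

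Thus no rule for choosing bandwidths from a compact subinterval of $(0,\infty)$ makes the normal kernel estimator admissible. This remains true if each observation receives its own data-driven mixture of bandwidths. The second assertion gives a uniform improvement in Kullback–Leibler risk wherever that risk is finite.

**Theorem 3.** *The constants in Theorem 1 can be chosen so that the following also holds. Suppose that $n\ge n_0$, that (K) holds, and that $\hat f$ is any normal mixture estimator with standard deviations at least $1/T$. For every square-integrable density $f_0$, with probability at least $1-\exp(-T^{10})$,*

$$
\mathrm{ISE}(\bar f)\le\min\{\mathrm{ISE}(\hat f),\mathrm{ISE}(\hat g)\}.
$$

*On the same event, $\bar f=\hat f$ whenever $\mathrm{ISE}(\hat f)\le n^{-1+\beta/2}/16$.*

Theorem 3 holds because the kernel estimate carries high-frequency noise which the mixture cannot reproduce. Whatever the true density, the two estimates are far enough apart for the best weight to be located accurately. If this weight is near $1/2$, the midpoint beats both. Otherwise the better estimate can be identified.

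Theorem 2 pays for the rare samples on which this fails. Every estimate in $\mathscr D(\boldsymbol X)$ puts some mass just beyond the largest observation, however isolated it is, and almost none far beyond it. As a forecast, it says that an isolated maximum can arise through small steps but hardly ever through one jump. This conflicts with the exchangeability of $X_n$ and a future observation. Since one bet exploits the conflict throughout $\mathscr D(\boldsymbol X)$, the correction can be applied after the data have chosen $\hat w$.

## 3. Examples

### 3.1. Bandwidth selectors

With $m=1$ and $\sigma_1=1$, condition (K) admits every bandwidth selector truncated to $[n^{-A},n^{-\beta}]$. This includes the normal reference rule, cross-validation and plug-in rules. The interval $[n^{-10},n^{-1/10}]$, for instance, leaves ample room around the usual order $n^{-1/5}$. Theorem 2 also covers truncated local rules such as that of Abramson (1982).

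### 3.2. Mixtures selected by AIC or BIC

Restrict the standard deviations to a closed subinterval of $[1/T,T]$, and let $L_m$ be the maximal log-likelihood with at most $m$ components. Take a penalty $0<\mathrm{pen}\le T/2$. Let $\hat m$ either maximize $L_m-m\,\mathrm{pen}$ or be the first $m$ with $L_{m+1}-L_m<\mathrm{pen}$. The choices $\mathrm{pen}=3$ and $\mathrm{pen}=\frac32\log n$ give AIC and BIC.

The resulting fit $\hat f$ satisfies (M) for large $n$. First, $L_m=L_n$ for $m\ge n$ (Lindsay, 1983), so $\hat m\le n$. Second, moving a mean from outside the range of the data to the nearer endpoint increases the likelihood. Third, compare $\hat f$ with $(1-1/n)\hat f+n^{-1}\varphi_\sigma(\cdot-X_i)$ for a permitted $\sigma$. This gives

$$
\mathrm{pen}\ge L_{\hat m+1}-L_{\hat m}\ge-1-\log\{\sqrt{2\pi}\,nT\hat f(X_i)\},
$$

so $\hat f(X_i)\ge e^{-T}$ for all $i$ when $n$ is large. Theorem 1 therefore applies to this fit paired with any estimator satisfying (K).

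### 3.3. The AKM estimates

Truncate the complexity, standard deviations and bandwidth in AKM to the ranges in (K). Theorem 2 shows that its kernel output is inadmissible for every $n\ge2$. Theorem 3 applies to its two outputs. In particular, if the mixture output has $\mathrm{ISE}=O_P(1/n)$, then $\bar f$ equals that mixture with probability tending to one, and its interpretation is retained.

The AKM mixture is a minimum distance fit, so (M) is not automatic. It holds for large $n$ if the means are confined to the range of the data and two unit-variance components, each of weight $3e^{-T}$, are mixed in at the extremes. Some condition like (M) is needed in Theorem 1, since the constant estimator $\varphi_1$ has zero risk at $\varphi_1$.

## 4. Discussion and conclusions

Under (K) and (M), and for large $n$, the parametric/nonparametric quandary involves no trade-off in MISE. One estimator is better than both candidates at every square-integrable density, even if the choice between them is made with knowledge of $f_0$.

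The guaranteed margin is extremely small, and we have not optimized it. Its role is to turn an approximate comparison into exact domination. The estimator to compute is $\bar f$, which needs only closed-form normal integrals and one leave-one-out sum. We have not evaluated $n_0$, the permitted exponent $c$ is small, and we make no claim about the performance of $\bar f$ in moderate samples. Untruncated tuning rules and multivariate data are not treated here.

## Appendix

We write $P$ for the law with density $f_0$, $P_n$ for the empirical law, and $x_+=\max(x,0)$. We prove Theorem 2, then Theorem 3, and finally Theorem 1.

**Lemma A.1.** *Let $0<\zeta\le1/2$, $k\ge40\log(1/\zeta)$ and $v>0$. If $\phi$ is a normal density with nonpositive mean, then*

$$
\int_{v/2}^{2v}(u^k-v^k)\phi(u)\,du\ge-\zeta v^k.
$$

**Proof.** Let $q$ be the mass of $[v/2,v]$. The claim is clear if $q\le\zeta$, so suppose $q>\zeta$. Let $\tau>0$ be the standardized value of $v/2$. Then $\zeta<q\le e^{-\tau^2/2}$. The standardized value of $2v$ is at most $4\tau$, so $\phi(2v)\ge\zeta^{15}\phi(v/2)$. Since $\phi$ decreases on $(0,\infty)$, the mass of $[3v/2,2v]$ is at least $\zeta^{15}q$. The integral is therefore at least

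$$
qv^k\big[\{(3/2)^k-1\}\zeta^{15}-1\big].
$$

This is nonnegative because $(3/2)^k\ge\zeta^{-16}\ge1+\zeta^{-15}$. □

**Proposition A.1.** *For $n\ge2$ there is a measurable function $G=G_{\boldsymbol X}:\mathbb R\to[-1,1]$ such that*

(a) *$E\int Gf_0=0$ for every density $f_0$;*

(b) *$\int Gp\ge\gamma$ for every sample and every $p\in\mathscr D(\boldsymbol X)$.*

**Proof.** By rescaling we may take $b=1$. Set

$$
B=\frac{C_0\ell^2}{\sigma_0},\qquad \eta=\frac{(\sigma_0\epsilon)^2}{25},\qquad \kappa=\min\Big\{\frac1{7n},\eta\sigma_0\Big\},\qquad \delta=\frac{\kappa h_0^3}{40B^2},
$$

$$
k=\Big\lceil80\log\frac1\delta+\frac{8B}{\sigma_0}\log\frac5{\eta\sigma_0}\Big\rceil,\qquad \lambda=\frac{\delta h_0^k}2,\qquad \Lambda=\frac{3(4B)^k}\kappa .
$$

Since $\ell\ge\log2$, we have $B\ge1$ for large $C_0$. Also $k=O(B\ell/\sigma_0)$ and $\log B\le\log C_0+3\ell$. Hence, with absolute implied constants,

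$$
\log\frac{8\Lambda}{\lambda\kappa}=O\big(k(\ell+\log B)\big)=O\Big(B^2\,\frac{\log C_0}{C_0}\Big).
$$

Fix $C_0$ so large that

$$
\lambda\kappa/(8\Lambda)\ge e^{-B^2/2}=\gamma.\tag{A.1}
$$

Define three antisymmetric functions on $\mathbb R^2$:

$$
\begin{aligned}
H_1(u,v)&=(u^k-v^k)\,1\{0<u,v\le4B,\ \ 1/2\le u/v\le2\},\\
H_2(u,v)&=1\{v>u_++B\}-1\{u>v_++B\},\\
H_3(u,v)&=1\{u>h_0\}-1\{v>h_0\}.
\end{aligned}
$$

Let $H=H_1+\Lambda H_2+\lambda H_3$, so that $|H|\le2\Lambda$. With $z=\max_{i<n}X_i$, put

$$
G(x)=H(x-z,\,X_n-z)/(2\Lambda).
$$

Given $X_1,\dots,X_{n-1}$, the observation $X_n$ and a new observation are exchangeable. Antisymmetry then gives (a).

By linearity it suffices to prove (b) for $p$ of kernel or mixture type. Fix the sample and let $v=X_n-z$. Let $u+z$ have density $p$, and write $\Pr_p$ and $E_p$ for probability and expectation over $u$. We claim that

$$
\Pr\nolimits_p(u>v_++B)\le\gamma,\tag{A.2}
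$$

$$
\Pr\nolimits_p(u>h_0)\ge\kappa,\qquad \Pr\nolimits_p(u\le0)\ge\kappa,\tag{A.3}
$$

$$
E_pH_1\ge\delta v^k\ \text{ if }h_0<v\le2B,\qquad E_pH_1\ge-\delta^2h_0^k\ \text{ if }v\le h_0.\tag{A.4}
$$

Inequality (A.2) holds because each normal component of $u$ has mean at most $v_+$ and variance at most one. In (A.4) we may assume $0<v\le2B$, since $H_1=0$ for $v\le0$. Then $H_1=(u^k-v^k)1\{v/2\le u\le2v\}$.

*Kernel type.* The kernel centred at $z$ has weight $1/n$ and bandwidths at least $h_0$. This gives (A.3), because a standard normal variable exceeds one with probability more than $1/7$.

By Lemma A.1 with $\zeta=\delta^2$, the first $n-1$ kernels together contribute at least $-\delta^2v^k$ to $E_pH_1$. For the last kernel write $u=v+\xi$, where $\xi$ is symmetric. Discard the positive contribution from $u>3v/2$ and expand $(v+\xi)^k$. The odd terms vanish, so the contribution is at least

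$$
n^{-1}v^{k-2}E\big[\xi^2\,1\{|\xi|\le v/2\}\big]\ge0.
$$

On $[-h_0/2,h_0/2]$ the density of $\xi$ is at least $e^{-1/8}/\sqrt{2\pi}$. If $v>h_0$, the last expectation is thus at least $h_0^3/35$. The contribution is then at least $v^kh_0^3/(140nB^2)\ge2\delta v^k$. This proves (A.4).

*Mixture type.* Let $\tau_j=(X_{(n)}-\mu_j)/\sigma_j\ge0$. The bound $p(X_{(n)})\ge\epsilon$ and Jensen's inequality give $\sum_j\pi_je^{-\tau_j^2}\ge2\pi(\sigma_0\epsilon)^2$. Hence on $[X_{(n)},X_{(n)}+2\sigma_0]$,

$$
p\ge\sum_j\pi_j\varphi_1(\tau_j+2)\ge\frac{e^{-4}}{\sqrt{2\pi}}\sum_j\pi_je^{-\tau_j^2}\ge\eta .
$$

The same bound holds on $[X_{(1)}-2\sigma_0,X_{(1)}]$, and (A.3) follows.

Put $r=\min(v,\sigma_0)$. Since $p\le1/\sigma_0$, we have $\Pr_p(v/2\le u\le v)\le r/\sigma_0$. The event $v+r/2\le u\le v+r$ has probability at least $\eta r/2$, and on it

$$
(u/v)^k\ge\{1+\sigma_0/(4B)\}^k\ge5/(\eta\sigma_0).
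$$

Thus $E_pH_1\ge v^kr/\sigma_0$. This is nonnegative, and is at least $\delta v^k$ when $v>h_0$. So (A.4) holds.

It remains to combine the three bounds. By (A.1) and (A.2), the negative term of $\Lambda H_2$ costs at most $\Lambda\gamma\le\lambda\kappa/8$. The other terms of $E_pH$ sum to at least

$$
\begin{cases}
\lambda\kappa-2\delta\lambda,&v\le h_0,\\
\delta h_0^k-\lambda=\lambda,&h_0<v\le2B,\\
\Lambda\kappa-(4B)^k-\lambda,&v>2B.
\end{cases}
$$

Each of these is at least $\lambda\kappa/2$. Hence $E_pH\ge\lambda\kappa/4$, and (A.1) gives (b). □

**Proof of Theorem 2.** The estimate $\hat p$ is a mixture of at most $2n$ densities with standard deviations at most $b$. Let $S$ be the union of the intervals of half-length $2b/\gamma$ about their means. Its length is at most $8nb/\gamma$. Chebyshev's inequality gives $\int_{S^c}\hat p\le\gamma^2/4$. Define

$$
q=\hat p-s(1+G)1_S,\qquad \hat p^+=q_++\Big(1-\int q_+\Big)\varphi_R,\qquad s=\frac{\gamma^2}{64nb},\quad R=\frac{800nb}{\gamma^3}.\tag{A.5}
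$$

Since $0\le q_+\le\hat p$, the function $\hat p^+$ is a density.

Proposition A.1 and $0\le1+G\le2$ give

$$
\int_S(1+G)\hat p\ge1+\gamma/2,\qquad E\int_S(1+G)f_0\le1.
$$

Expanding the square, we obtain

$$
\mathrm{MISE}(q)-\mathrm{MISE}(\hat p)\le-s\gamma+\frac{32s^2nb}\gamma=-\frac{\gamma^3}{128nb}.
$$

Taking the positive part does not increase the ISE. The term then added is nonnegative, is bounded by $1/R$ and has mass at most one. It increases the ISE by at most $3/R\le\gamma^3/(256nb)$. This proves the first assertion.

For the second, let

$$
\hat p^\circ=\frac{\hat p\,(1-\gamma G/2)}{1-(\gamma/2)\int G\hat p}.
$$

For $|x|\le1/2$ we have $-x-x^2\le\log(1-x)\le-x$. Proposition A.1 therefore gives $E\int f_0\log(\hat p^\circ/\hat p)\ge-\gamma^2/4+\gamma^2/2$. □

The proof of Theorem 3 needs some notation and two lemmas. Put

$$
t=2T^{10},\qquad \Omega=T^2,\qquad \omega=n^{-\beta/6}.
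$$

From now on $n$ is large in terms of $A$ and $\beta$, and all bounds are uniform in $P$. We write $x\lesssim y$ if $x\le T^Cy$ for an absolute constant $C$. Only finitely many such constants occur. We may therefore fix $c\le\beta/10$ so small that every nonnegative quantity shown below to be $\lesssim\sqrt\omega$ tends to zero. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$.

We use the following weakened form of the inequality of Giné et al. (2000). Let $\psi$ be bounded and symmetric. Let $U^\circ(\psi)$ be the average over $i\ne l$ of its degenerate part

$$
\psi(X_i,X_l)-P\psi(X_i,\cdot)-P\psi(\cdot,X_l)+(P\otimes P)\psi.
$$

There is an absolute $C$ such that, with probability at least $1-Ce^{-t}$,

$$
|U^\circ(\psi)|\le Ct^2\Big\{\frac1n\Big(\sup_y\int\psi(x,y)^2P(dx)\Big)^{1/2}+\frac{\|\psi\|_\infty}{n^2}\Big\}.\tag{A.6}
$$

Let $\Pi$ be the orthogonal projection onto frequencies in $[-\Omega,\Omega]$. It acts on probability measures $\nu$ by convolution, with $\|\Pi\nu\|_\infty\le\Omega$ and $\|\Pi\nu\|^2\le\Omega$.

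A *rule* consists of $m\le T$ polynomials $Q_j$ of degree at most two, together with bandwidths $h_j\in[n^{-A}/(2T),\,Tn^{-\beta}]$ whose ratios are at most $2T^2$. It defines

$$
\rho_j=\frac{e^{Q_j}}{\sum_le^{Q_l}},\qquad K_y=\sum_j\rho_j(y)\varphi_{h_j}(\cdot-y),\qquad e_y=K_y-\Pi K_y,
$$

$$
\hat e=\frac1n\sum_ie_{X_i},\qquad \bar e=\int e_y\,P(dy),\qquad U=\frac1{n(n-1)}\sum_{i\ne l}e_{X_i}(X_l).
$$

Under (K), the estimate $\hat g$ uses a data-dependent rule.

**Lemma A.2.** *Fix a rule, and put*

$$
h=\max_jh_j,\qquad \alpha=\sup_xP[x,x+h],\qquad \Delta=\|\bar e\|^2+\frac1{nh}.
$$

*Then*

$$
\frac{\sqrt\alpha+h+n^{-1}}{nh}\lesssim\omega\Delta.\tag{A.7}
$$

*With probability at least $1-Ce^{-t}$, we have $\|\hat e\|^2\ge\Delta/9$ and $|U-P\hat e|\lesssim\sqrt\omega\,\Delta$.*

**Proof.** If $\alpha\le\omega^2$, then (A.7) follows from $1/(nh)\le\Delta$. Otherwise take an interval of length $h$ and mass $\alpha$, and extend it by $h$ on each side to an interval $J$. A kernel centred in the original interval gives $J$ mass at least $1/2$. Hence

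$$
\int_J\bar e\ge\alpha/2-3h\Omega\ge\alpha/4 .
$$

By Cauchy–Schwarz, $\Delta\ge\alpha^2/(48h)\ge n^{-1/3}/(48h)$. So $1/(nh)\le48n^{-2/3}\Delta$, and (A.7) again holds.

Let $\psi_1(x,y)=\{e_y(x)+e_x(y)\}/2$, $\psi_2(x,y)=\int e_xe_y$ and $\phi(y)=\int e_y\bar e=\int K_y\bar e$. Hoeffding's decomposition gives

$$
\begin{aligned}
U-P\hat e&=(P_n-P)\bar e+U^\circ(\psi_1),\\
\|\hat e\|^2&=\|\bar e\|^2+\frac1{n^2}\sum_i\|e_{X_i}-\bar e\|^2+2(P_n-P)\phi+\frac{n-1}nU^\circ(\psi_2).
\end{aligned}\tag{A.8}
$$

*Degenerate terms.* We have $K_y(x)\le2T^2\varphi_h(x-y)$. Thus $|\psi_j(x,y)|\lesssim\varphi_{2h}(x-y)+1$ for $j=1,2$. Summing over intervals of length $h$ gives

$$
\sup_y\int\psi_j(x,y)^2P(dx)\lesssim\frac{\alpha}{h^2}+1,\qquad \|\psi_j\|_\infty\lesssim\frac1h.
$$

By (A.6) and (A.7), $|U^\circ(\psi_j)|\lesssim\omega\Delta$ with the stated probability.

*Linear terms.* Consider a function $F(y)=\int w_y\bar e$, where

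$$
\sup_y\int|w_y|\lesssim1,\qquad \sup_y\|w_y\|^2\lesssim\frac1h,\qquad \sup_x\int|w_y(x)|\,P(dy)\lesssim\frac\alpha h .
$$

Cauchy–Schwarz gives $PF^2\lesssim\alpha\Delta/h$ and $\|F\|_\infty^2\lesssim\Delta/h$. By Bernstein's inequality and (A.7), with probability at least $1-2e^{-t}$,

$$
|(P_n-P)F|\lesssim\Big(\frac{\alpha\Delta}{nh}\Big)^{1/2}+\Big(\frac\Delta{n^2h}\Big)^{1/2}\lesssim\sqrt\omega\,\Delta .
$$

This applies to $\phi$, with $w_y=K_y$.

To treat $\bar e$ itself, fix a real even Schwartz function $W$ whose Fourier transform is one on $[-1,1]$. Take $w_y(x)=a^{-1}W((y-x)/a)$ with $a=h/T^3$. The three conditions hold. The Fourier transform of $\bar e$ is bounded by $\exp\{-h^2\xi^2/(8T^4)\}$, so $\|F-\bar e\|_\infty$ is negligible. Since $\Delta\ge1/n$, we obtain $|(P_n-P)\bar e|\lesssim\sqrt\omega\,\Delta$.

*Diagonal term.* The Fourier transform of $K_y$ has modulus at least $e^{-h^2\xi^2/2}$. Hence $\|e_y\|^2\ge\|\varphi_h\|^2-\Omega\ge1/(4h)$, and so

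$$
\|e_y-\bar e\|^2\ge\frac1{8h}-\|\bar e\|^2 .
$$

The first two terms in the second line of (A.8) therefore sum to at least $\Delta/8$. Both assertions follow. □

**Lemma A.3.** *There is a list of at most $\exp(T^3)$ rules, depending on $P$ but not on the sample, with the following property. With probability at least $1-e^{-t}$, every rule arising under (K) has a representative in the list, marked by a prime, such that*

$$
\|\hat e-\hat e'\|^2\lesssim\Delta'/n,\qquad |U-U'|+|P\hat e-P\hat e'|\lesssim\omega\Delta'.
$$

**Proof.** Divide the line into $n$ intervals of probability $1/n$, and choose a point $y_i$ in each. With probability at least $1-n/\lceil t\rceil!\ge1-e^{-t}$, no interval contains more than $t$ observations. We work on this event.

For each $m$, classify $(Q_1,\dots,Q_m)\in\mathbb R^{3m}$ according to which of the inequalities

$$
Q_j(y_i)-Q_l(y_i)\ge r/n^2,\qquad r\in\mathbb Z,\quad|r|\le n^3,
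$$

hold. There are $N\le3m^2n^4$ affine inequalities, and hence at most $(N+1)^{3m}$ classes. Choose one representative from each class. Within a class, corresponding differences agree to within $n^{-2}$, or are both at least $n$, or are both less than $-n$. Since $1/\rho_j=\sum_le^{Q_l-Q_j}$, it follows that $|\rho_j(y_i)-\rho_j'(y_i)|\le1/n$.

Round each $\log h_j$ down to a multiple of $e^{-T}$. The resulting list has at most $\exp(T^3)$ rules. Rounding changes the kernels and their projections negligibly in the $L^2$ and supremum norms, so we may ignore it.

Each $\rho_j$ has total variation at most $4m$. Indeed,

$$
\frac{d\rho_j}{dy}=\sum_{l\ne j}\rho_j\rho_l\,\frac{d(Q_j-Q_l)}{dy},\qquad \rho_j\rho_l\le e^{-|Q_j-Q_l|},
$$

and a quadratic has at most two intervals of monotonicity. The numbers $z_i=\sum_j|\rho_j(X_i)-\rho_j'(X_i)|$ therefore satisfy

$$
\sum_iz_i\le8tm^2+m\lesssim1 .
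$$

Let $h$ and $\alpha$ belong to the representative. Then

$$
\|e_{X_i}-e'_{X_i}\|\lesssim z_i/\sqrt h,\qquad |e_{X_i}(x)-e'_{X_i}(x)|\lesssim z_i\{\varphi_h(x-X_i)+1\}.
$$

The first bound gives $\|\hat e-\hat e'\|^2\lesssim1/(n^2h)\le\Delta'/n$. An interval of length $h$ contains at most $t(n\alpha+2)$ observations. The second bound thus gives

$$
|U-U'|+|P\hat e-P\hat e'|\lesssim\frac{\alpha+n^{-1}+h}{nh},
$$

and (A.7) completes the proof. □

**Proof of Theorem 3.** We have $E\|\Pi(P_n-P)\|^2\le\Omega/n$. The bounded differences inequality then gives $\|\Pi(P_n-P)\|\lesssim n^{-1/2}$ with probability at least $1-e^{-t}$. Intersect this event with that of Lemma A.3, and with those of Lemma A.2 for all rules in the list. The probability of failure is at most $C\exp(T^3-t)\le\exp(-T^{10})$.

On the intersection, let $\hat e$ and $U$ belong to the rule chosen by the data. Let $h$ and $\Delta$ belong to its representative. The two lemmas give

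$$
\|\hat e\|^2\ge\Delta/10,\qquad |U-P\hat e|\lesssim\sqrt\omega\,\Delta .
$$

The Fourier transform of $\hat f$ is bounded by $\exp\{-\xi^2/(2T^2)\}$, however $\hat f$ was fitted. Hence $d=\Pi d+\hat e$, up to an error which is negligible in the $L^2$ and supremum norms. By orthogonality,

$$
\|d\|^2\ge\Delta/11\ge n^{-1+\beta/2}.\tag{A.9}
$$

The average of $\Pi K_{X_i}(X_l)$ over $i\ne l$ differs from $P_n\Pi\hat g$ by $O(\Omega/n)$. Thus

$$
D-Pd=(U-P\hat e)+\int d\cdot\Pi(P_n-P)+O(\Omega/n).
$$

Since $1/n\le h\Delta\le\omega\Delta$, Cauchy–Schwarz and (A.9) yield $|D-Pd|\lesssim\sqrt\omega\,\|d\|^2$.

Now put $s^*=\int(f_0-\hat f)d/\|d\|^2$. We have shown that $|\hat s-s^*|\le1/16$ for large $n$. Moreover,

$$
\mathrm{ISE}(\hat f+sd)=\mathrm{ISE}(\hat f+s^*d)+(s-s^*)^2\|d\|^2 .
$$

If $\hat w=0$, then $s^*<1/2$. If $\hat w=1$, then $s^*>1/2$. If $\hat w=1/2$, then $s^*\in[1/4,3/4]$. In each case $\hat w$ is at least as close to $s^*$ as both $0$ and $1$ are. This proves the first assertion.

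If $\mathrm{ISE}(\hat f)\le n^{-1+\beta/2}/16$, then (A.9) gives $|s^*|\le1/4$. Hence $\hat s<3/8$ and $\bar f=\hat f$. □

**Proof of Theorem 1.** Take

$$
h_0=n^{-A}/T,\qquad \sigma_0=1/T,\qquad b=T,\qquad \epsilon=Te^{-T}.\tag{A.10}
$$

By (K) and (M), $\bar f\in\mathscr D(\boldsymbol X)$ for every sample. For large $n$ we have $\ell\le2T$. Theorem 2 and (2) therefore give, for an absolute $C$,

$$
\mathrm{MISE}(\tilde f)\le\mathrm{MISE}(\bar f)-\exp(-CT^8).
$$

For any bounded densities $p$ and $q$,

$$
\mathrm{ISE}(p)-\mathrm{ISE}(q)\le\|p\|_\infty+2\|q\|_\infty .
$$

The estimates $\hat f$, $\hat g$ and $\bar f$ are bounded by $n^AT$. Using this bound on the exceptional event of Theorem 3, we obtain

$$
\mathrm{MISE}(\bar f)\le E\min\{\mathrm{ISE}(\hat f),\mathrm{ISE}(\hat g)\}+3n^AT\exp(-T^{10}).
$$

Finally, $\exp(-CT^8)-3n^AT\exp(-T^{10})\ge\exp(-T^9)$ for large $n$. □
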